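# Partition Averaging Can Create False Edges in Covariate-Dependent Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition-based graphical models give each cluster its own graph and average over clusterings to learn a graph that varies continuously with covariates. We ask whether this recovers the true graph. We study the PxG model of Niu, Ni, Pati and Mallick with its Gaussian likelihood and conjugate priors, in fixed dimensions and with no cap on the number of clusters. Recovery can fail even when the true precision matrix $\Omega_0(x)$ is linear in $x$. First, take a smooth $\Omega_0$ on an interval and an absent edge whose entry in $\Omega_0'\Omega_0^{-1}\Omega_0'$ is nonzero on a dense set. For a residual set of covariate distributions, the average inclusion probability of this edge tends to one along a subsequence. A five-node chain is estimated by the complete graph in this way. Second, let $p$ covariates follow a fixed Gaussian mixture. For a class of smooth precision functions with a cut vertex and a constant direction, the log Bayes factor in favor of false edges is $n^{(p+2)/(p+6)+o(1)}$. Third, for such covariates and any smooth nonconstant $\Omega_0$, the cluster covariances converge at the exact rate $n^{-1/(p+6)}$, up to logarithms, and thresholding the edge strengths recovers the graph.

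*Keywords:* Product partition model; Gaussian graphical model; graph selection consistency; Bayes factor; Dirichlet process mixture.

## 1 Introduction

In a covariate-dependent Gaussian graphical model, $y\mid x\sim N_q\{0,\Omega_0^{-1}(x)\}$, and the graph $G_0(x)$ records the nonzero off-diagonal entries of $\Omega_0(x)$. Niu et al. (2023) proposed to learn $G_0(\cdot)$ through a random partition of the sample. In their PxG model, observations with similar covariates tend to share a cluster, and each cluster has a sparse precision matrix. An edge is reported when its posterior inclusion probability, averaged over partitions, exceeds one half.

The purpose of the construction is to recover continuously varying graphs. The available theorems concern prior support and estimation of a finite mixture density, and neither implies that the reported edges are correct. We show that they can be wrong, identify which false edges appear, and give a consistent alternative.

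**Existing literature on graph recovery.** Kolar et al. (2010), Liu et al. (2010) and Dasgupta et al. (2023) studied kernel, tree and weighted pseudo-likelihood estimators of covariate-dependent graphs. Dawn and Ni (2025) extended partition averaging to cyclic graphs and proved a prior support theorem. Huang et al. (2026) proved local selection consistency for a partition prior when the true regression coefficients are piecewise constant.

The closest negative result is that of Rossell et al. (2024), who showed that projection onto a misspecified spline basis can create false local effects. Niu et al. (2021) found that a prior restricted to decomposable graphs adds the edges of a triangulation. In both cases the truth lies outside the fitted model. PxG can approximate the truth arbitrarily well, and its posterior chooses the resolution. The failure below also differs from inconsistency for the number of clusters (Miller and Harrison, 2014), which a few tiny clusters can cause. In Theorem 3.1 the clusters with false edges hold almost the whole sample.

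**Outline of the approach.** Mixing averages covariance matrices, whereas sparsity concerns their inverses. If the clusters that overlap at $x$ have precision matrices $\Omega_0+t\Omega_0'$, with $t$ small and centered, their mixture has precision matrix approximately
$$\Omega_0-\operatorname{Var}(t)\,\Omega_0'\Omega_0^{-1}\Omega_0'.$$
The last matrix need not be sparse. Clusters with false edges can cancel it and so fit better than clusters with the true graph. Narrower clusters would reduce $\operatorname{Var}(t)$, but the inverse-gamma prior charges order $\sigma^{-2}$ in log probability for a cluster of width $\sigma$. An extra edge costs only order $\log n$.

To make this rigorous, we prove that the posterior concentrates on near-minimizers of a deterministic criterion, with polynomially small relative error. That error is small enough to read off the structure of the clusters.

**Novelties of the results.** All results assume that $\Omega_0$ has two bounded continuous derivatives and eigenvalues bounded away from zero and infinity.

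**(1) Inconsistent inclusion probabilities.** For a scalar covariate that falls in tight groups shrinking with $n$, the edges of $\Omega_0'\Omega_0^{-1}\Omega_0'$ are included with probability tending to one. This gives inconsistency, along subsequences, for a residual set of fixed covariate distributions.

**(2) Inconsistent Bayes factors.** For fixed Gaussian-mixture covariates, under a structural condition on $\Omega_0$, the evidence for false edges diverges along the full sequence, and we find its exact exponent.

**(3) Consistent recovery.** For the same covariates, and without the structural condition, we find the exact rate of the cluster covariances and recover the graph from the same posterior.

Section 2 describes the model, §3 states the results, §4 gives examples and §5 discusses their scope. The proofs are in the appendices.

## 2 General Formulation

The observations $d_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$ are independent, with $x_i\sim F_X$ and $y_i\mid x_i\sim N_q\{0,\Sigma_0(x_i)\}$, where $\Sigma_0=\Omega_0^{-1}$. Their law is $\mathbb P_0$, with density $f_0$ when one exists. The dimensions and all hyperparameters are fixed.

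**Assumption 2.1.** The function $\Omega_0$ is twice continuously differentiable on $\mathbb R^p$, with bounded first and second derivatives. Its eigenvalues lie in a compact subset of $(0,\infty)$.

A cluster has parameter, or *atom*, $\theta=(\mu,\sigma^2,\Omega,G)$, covariance $\Sigma=\Omega^{-1}$ and density
$$f_\theta(x,y)=N_p(x;\mu,\sigma^2I)\,N_q(y;0,\Sigma).$$
Under the base measure $H$,
$$\sigma^2\sim IG(b_1,b_2),\qquad \mu\mid\sigma^2\sim N_p(\mu_0,\sigma_0^2\sigma^2I).$$
Independently, $G$ has prior $\varpi$, and $\Omega\mid G$ is G-Wishart with density proportional to $|\Omega|^{(b-2)/2}e^{-\operatorname{tr}(D\Omega)/2}$, where $b>2$ and $D\succ0$. Unless stated otherwise, $\varpi$ is any prior that charges the complete graph. This includes the Bernoulli prior of Niu et al. (2023).

Let $\rho=\{S_1,\dots,S_K\}$ be a partition of the sample, with $n_j=|S_j|$ and $z_i=j$ for $i\in S_j$. The PxG posterior is $\Pi(\mathcal A\mid\text{data})=m_n(\mathcal A)/m_n$, where
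$$m_n(\mathcal A)=\frac1{\alpha(\alpha+1)\cdots(\alpha+n-1)}\sum_\rho\int 1_{\mathcal A}\prod_{j=1}^K\Big\{\alpha(n_j-1)!\prod_{i\in S_j}\frac{f_{\theta_j}(d_i)}{f_0(d_i)}\,H(d\theta_j)\Big\}$$
and $m_n$ is the total mass. The factors $f_0(d_i)$ cancel from the posterior and are omitted if there is no density. This is the posterior of a Dirichlet process mixture with base measure $\alpha H$ (Lo, 1984; Müller et al., 2011). The reported inclusion probability of an edge $s-t$ at $x_i$ is $\Pi(s-t\in G_{z_i}\mid\text{data})$.

A posterior draw defines $P=\sum_j\pi_j\delta_{\theta_j}$ with $\pi_j=n_j/n$. For any finite mixing measure $P$, put $f_P=\sum_j\pi_jf_{\theta_j}$. Under $\mathbb P_P$ and $\mathbb E_P$, a label $Z$ has distribution $(\pi_j)$ and $(X,Y)\mid Z\sim f_{\theta_Z}$.

We write $\|\cdot\|$ for the operator norm and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Positive constants $c,C$ may change from line to line. The notation $a\preccurlyeq b$ means $a\le b\log^Cn$ for large $n$, and $\tilde O(b)$ is a quantity of norm $\preccurlyeq b$. An event has *high posterior probability* if its posterior probability tends to one in $\mathbb P_0$-probability.

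## 3 Theoretical Properties of Partition Averaging

### 3.1 Edge inclusion probabilities

Let $p=1$. Define $G_+(x)$ by adding to $G_0(x)$ every pair $s-t$ such that $\Omega_{0,st}$ vanishes in a neighborhood of $x$ and
$$\{\Omega_0'(x)\Sigma_0(x)\Omega_0'(x)\}_{st}\ne0.$$
For a set of pairs $\mathcal E$, let
$$\hat p_n(\mathcal E)=\frac1n\sum_{i=1}^n\Pi(\mathcal E\subseteq G_{z_i}\mid\text{data}).$$

**Theorem 3.1** (False edges in almost the whole sample). *Suppose Assumption 2.1 holds with $p=1$. Fix distinct points $\xi_1,\dots,\xi_{K_0}$ and positive weights $a_l$ summing to one. For every sufficiently small $\kappa>0$, put $h=n^{-1/(4+3\kappa)}$ and $\delta=h^\kappa$, and draw the covariates from*
$$F_{X,n}=\sum_{l=1}^{K_0}\frac{a_l}2\big\{N(\xi_l-\delta h,h^2)+N(\xi_l+\delta h,h^2)\big\}.$$
*If $\mathcal E\subseteq G_+(\xi_l)$ for all $l$, then $\hat p_n(\mathcal E)\to1$ in probability.*

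These covariates follow a Gaussian mixture of exactly the form that PxG assumes. A category argument in the manner of Freedman (1965) removes the dependence of their distribution on $n$.

**Corollary 3.1** (Generic inconsistency). *Suppose Assumption 2.1 holds with $p=1$, and $\mathcal E\subseteq G_+(x)$ for a dense set of $x$ in a compact interval $I$ of positive length. Then the distributions $F_X$ on $I$ for which*
$$\limsup_{n\to\infty}\mathbb E_0\,\hat p_n(\mathcal E)=1$$
*contain a dense $G_\delta$ set in the weak topology.*

*Proof.* See Appendix C for both statements. ∎

### 3.2 Bayes factors

We now fix a smooth covariate distribution in any dimension, and put $\epsilon_n=n^{-2/(p+6)}$.

**Assumption 3.1.** $F_X$ is a fixed finite mixture of nonsingular normal distributions.

**Assumption 3.2.**

1. The nodes split as $V_1\cup\{o\}\cup V_2$, and no $G_0(x)$ has an edge between $V_1$ and $V_2$.
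2. There is $k\in\mathbb R^q$ with $k_o=0$ such that $m=\Omega_0(x)k$ does not depend on $x$.
3. With $y^{(r)}=\sum_{s\in V_r}m_sy_s$, the regression coefficient $\beta(x)$ of $y^{(1)}$ on $y_o$ under $\Sigma_0(x)$ is not constant.

Let $\gamma(\Sigma)=\operatorname{Cov}_\Sigma(y^{(1)},y^{(2)}\mid y_o)$. It vanishes whenever $\Sigma^{-1}$ has no edge between $V_1$ and $V_2$, and in particular at every $\Sigma_0(x)$. Its average over the sample, omitting clusters with extreme variances, is
$$\Gamma(P)=\sum_j\pi_j\gamma(\Sigma_j)\,1\{\|\Sigma_j\|\le\log^2n\}.$$

**Theorem 3.2** (Diverging evidence for false edges). *Suppose Assumptions 2.1, 3.1 and 3.2 hold.*

*(a) With high posterior probability, $\epsilon_n\preccurlyeq\Gamma(P)\preccurlyeq\epsilon_n$.*

*(b) Let $\varpi_1$ charge the complete graph, and let $\varpi_0$ be supported on graphs with no edge between $V_1$ and $V_2$. Let $\mathrm{BF}_{10}$ be the Bayes factor between the corresponding PxG models. For every $\eta>0$, with probability tending to one,*
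$$\log\mathrm{BF}_{10}\ge n^{(p+2)/(p+6)-\eta}.$$
*If $\varpi_0$ charges a graph that contains every $G_0(x)$, then also $\log\mathrm{BF}_{10}\preccurlyeq n^{(p+2)/(p+6)}$ with probability tending to one.*

*Proof.* See Appendix D. ∎

By (a), equal-tailed credible intervals of any fixed level exclude the true value zero with probability tending to one. Part (b) applies to point-mass graph priors. Hence, if all clusters are made to share one unknown graph, the posterior probability that it respects the true separation tends to zero.

### 3.3 Contraction rates and consistent graph recovery

Let $\pi_j(x)\propto\pi_jN_p(x;\mu_j,\sigma_j^2I)$ be the allocation probabilities at $x$. For a threshold $\zeta_n$, define
$$\tilde p_{st}(x)=\mathbb E\Big[\sum_j\pi_j(x)\,1\{|\Omega_{j,st}|>\zeta_n\}\Bigm|\text{data}\Big].$$

**Theorem 3.3** (Exact rate and thresholding). *Suppose Assumptions 2.1 and 3.1 hold. With high posterior probability,*
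$$\mathbb E_P\min\{1,\|\Sigma_Z-\Sigma_0(X)\|^2\}\preccurlyeq\epsilon_n,$$
*and the reverse relation also holds if $\Omega_0$ is not constant. If $\zeta_n\to0$ and $\zeta_n\ge n^{-a}$ for some $a<1/(p+6)$, then for all $s\neq t$,*
$$\int\big|\tilde p_{st}(x)-1\{\Omega_{0,st}(x)\ne0\}\big|\,dF_X(x)\to0\quad\text{in probability}.$$

*Proof.* See Appendix E. ∎

The choice $\zeta_n=1/\log n$ works for every $p$ and requires no change to the sampler.

### 3.4 A variational description of the posterior

The three theorems rest on one proposition, in which $f_0>0$ may depend on $n$. We require sets $R_n\subseteq\{|d|^2\le C\log n\}$ such that
$$\mathbb P_0(R_n^c)\le n^{-10},\qquad n^{-C}\le f_0\le n^C\ \text{ on }R_n.\tag{3.1}$$
Let $f_*$ be the standard normal density on $\mathbb R^{p+q}$. Fix $A_0\ge10$ so large that $n^{-A_0}f_0\le f_*/(2n)$ on $R_n$. For a finite mixing measure $Q$, put
$$\bar f_Q=(1-n^{-A_0})f_Q+n^{-A_0}f_0,\qquad L(Q)=\int f_0\log(f_0/\bar f_Q).$$
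The *energy* of an atom is the exponent in its prior density,
$$\psi(\theta)=\frac{b_2+|\mu-\mu_0|^2/(2\sigma_0^2)}{\sigma^2}+\frac12\operatorname{tr}(D\Omega).$$
Summing over the atoms of $Q$, define
$$\Psi(Q)=\sum_j\psi(\theta_j),\qquad \Psi^-(Q)=\sum_j\{\psi(\theta_j)-\log n\}_+,$$
$$J(Q)=nL(Q)+\Psi(Q),\qquad J_*=\inf_Q\{nL(Q)+\Psi^-(Q)\}.$$

**Proposition 3.1.** *Suppose (3.1) holds and $J_*\le M_n$, where $M_n=n^{a+o(1)}$ with $1/3<a<1$. For every sufficiently small $\eta>0$, with $T=M_nn^{-\eta}$, the following hold with probability tending to one, for any graph prior $\varpi$.*

*(a) Let $Q_n$ be nonrandom with $nL(Q_n)+\Psi^-(Q_n)\le2M_n$, and let its precision matrices be supported on a graph charged by $\varpi$. Then*
$$m_n\ge\exp\{-nL(Q_n)-\Psi^-(Q_n)-T/4\}.$$

*(b) $m_n\{J(P)>J_*+T\}\le\exp(-J_*-3T/4)$.*

*In particular, if $\varpi$ charges the complete graph, then $J(P)\le J_*+T$ with high posterior probability.*

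*Proof.* See Appendix A. ∎

The quantity $J_*/n$ resembles the index of resolvability of Barron and Cover (1991). Canale and De Blasi (2017) and Naulet and Rousseau (2017) observed that the prior cost of small scales slows the upper bounds for location-scale mixtures. Proposition 3.1 matches the upper and lower bounds to within a relative error $n^{-\eta}$ of $M_n$.

## 4 Examples

### 4.1 Example 1: one regulator with two targets

Let $y_1=g(x)y_2+e_1$ and $y_3=g(x)y_2+e_3$, where $y_2,e_1,e_3$ are independent standard normal variables. Take $g$ bounded and nonconstant, with two bounded continuous derivatives. The edge $1-3$ is absent for every $x$.

For $p=1$ we have $(\Omega_0'\Sigma_0\Omega_0')_{13}=g'(x)^2$, so $G_+(x)$ contains this edge wherever $g'\neq0$. For any $p$, Assumption 3.2 holds with $o=2$ and $k=m=(1,0,-1)^T$. With Gaussian covariates, the posterior therefore becomes certain that the average partial covariance of the two targets is negative.

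### 4.2 Example 2: a chain with linear precision matrix

The second simulation of Niu et al. (2023) uses $\Omega_0(x)=1.4I+xA$ for $|x|<0.8$, where $A$ is the adjacency matrix of the five-node chain. This function extends to $\mathbb R$ so that Assumption 2.1 holds. Since $A=(\Omega_0-1.4I)/x$,
$$(A\Sigma_0A)_{st}=1.96\,x^{-2}\,\Sigma_{0,st}(x)\ne0\qquad(|s-t|\ge2,\ x\ne0).$$
Thus $G_+(x)$ is complete for $x\ne0$, and Corollary 3.1 applies with $\mathcal E$ equal to all ten pairs.

Now enter the covariate as a normal score, so that $x\sim N(0,1)$ and the edge weight $0.8\{2\Phi(x)-1\}$ remains uniform. Assumption 3.2 holds with $V_1=\{1\}$, $o=2$ and $k=(1,0,-1,0,1)^T$. The log Bayes factor against the true chain is then $n^{3/7+o(1)}$.

## 5 Discussion

Large prior support and accurate density estimation do not justify reading a graph from the edge indicators of a partition model. The posterior can spend false edges on correcting its own approximation error. Those edges are weak, which is why thresholding removes them.

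The two negative results have different scopes. Corollary 3.1 concerns the reported inclusion probabilities, but a generic distribution in the weak topology is singular. Theorem 3.2 covers Gaussian covariates, but it needs Assumption 3.2 and does not determine the fraction of observations that carry false edges. We have not settled the limit of the inclusion probabilities under a fixed smooth covariate density. The results also use fixed inverse-gamma hyperparameters, and they do not cover truncated or pseudo-likelihood versions of PxG.

## Appendix A. Proof of Proposition 3.1

Put $\lambda=n^{-\eta_0}$ for a small $\eta_0>0$, and take $\eta<\eta_0$. Then $\Delta_n=\lambda M_n\log^2n=o(T)$. Let $\mathcal Q=\{Q:\Psi^-(Q)\le5M_n\}$, and let $A$ be a large constant.

**Step 1: removing atoms.** We use moment matching as in Ghosal and van der Vaart (2007), but keep a subset of the original atoms so that the energy cannot increase.

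Let $Q\in\mathcal Q$ and $\Lambda=M_n^{1/(p+q+1)}$. At most $10M_n/\Lambda$ atoms have $\psi>\Lambda$. Every other atom has density $a_\theta e^{-g_\theta(d)}$, where $a_\theta\le n^C$ and $g_\theta$ is a quadratic polynomial with $0\le g_\theta\le C\Lambda\log n$ on $R_n$. By Taylor's theorem, this density is within $n^{-A}$ on $R_n$ of a polynomial of degree $C\Lambda\log n$.

By Carathéodory's theorem, we can reweight these atoms, preserving their total weight and their average polynomial, so that at most $(C\Lambda\log n)^{p+q}$ remain. For small $\eta_0$, at most $N=\lambda^2M_n$ atoms remain in all.

Next discard the atoms with $\sup f_\theta\le n^{-A}$. Because $\psi\le n$, the others have $|\mu|$, $\sigma^{\pm1}$ and $\|\Omega^{\pm1}\|$ at most $n^C$. We obtain a subprobability mixture $Q^\circ$ with
$$\sup_{R_n}|f_{Q^\circ}-f_Q|\le3n^{-A},\qquad\Psi(Q^\circ)\le\Psi^-(Q)+N\log n.$$
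Rounding its parameters shows that $\{f_Q:Q\in\mathcal Q\}$ has a $Cn^{-A}$-net in the supremum norm on $R_n$, of log-cardinality at most $CN\log n$.

**Step 2: a uniform likelihood bound.** Let $\ell_Q=\log(f_0/\bar f_Q)$, so that $\ell_Q\le A_0\log n$. For $t\le B$,
$$t^2\le C(1+B)(e^{-t}-1+t).$$
Hence $\mathbb E_0\ell_Q^2\le CL(Q)\log n$. Using $\log u\le2\sqrt u$, we also have, for every $Q$,
$$\int_{R_n^c}f_0|\ell_Q|\le A_0n^{-10}\log n+2\int_{R_n^c}(f_0\bar f_Q)^{1/2}\le3n^{-5}.\tag{A.1}$$
For $Q\in\mathcal Q$, $|\ell_Q|\le C\log n$ on $R_n$. Apply Bernstein's inequality to $\ell_Q1_{R_n}$ over the net. With probability tending to one, all $d_i$ lie in $R_n$ and
$$\Big|\sum_i\ell_Q(d_i)-nL(Q)\Big|\le\lambda nL(Q)+C\Delta_n\quad\text{for all }Q\in\mathcal Q.\tag{A.2}$$

**Step 3: part (a).** On $R_n$, the mixture $(1-n^{-1})f_{Q_n^\circ}+n^{-1}f_*$ is at least $(1-n^{-1})\bar f_{Q_n}$. Denote its weights and atoms by $v_j$ and $\theta_j$.

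Within the cone of the charged graph, take a parameter ball of radius $n^{-C}$ around $\theta_j$. It has $H$-measure at least $n^{-C'}e^{-\psi(\theta_j)}$, and its members satisfy $f_\theta\ge e^{-1/n}f_{\theta_j}$ on $R_n$.

In the stick-breaking representation of the Dirichlet process, require the $j$th atom to lie in this ball. Require its weight to lie between $(1-n^{-1})v_j$ and $(1-n^{-1})v_j+n^{-3}$. The remaining stick always has length at least $1/(2n)$, so each weight condition has conditional probability at least $n^{-C}$. Therefore
$$m_n\ge\exp\Big\{-\Psi^-(Q_n)-CN\log n-\sum_i\ell_{Q_n}(d_i)\Big\},$$
and (A.2) gives (a).

**Step 4: part (b).** Label the $K$ clusters and divide by $K!$. Fix their sizes and atoms. Expanding $\prod_if_P(d_i)$ shows that the sum of $\prod_if_{\theta_{z_i}}(d_i)$ over allocations with these sizes is at most
$$\prod_j(n/n_j)^{n_j}\prod_if_P(d_i).$$
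We have $(r-1)!\le e\,r^{r-1/2}e^{-r}$ and $\alpha(\alpha+1)\cdots(\alpha+n-1)\ge\alpha n^{n-1}e^{-n}$. Thus, for events $\mathcal A$ determined by $P$,
$$m_n(\mathcal A)\le\frac n\alpha\int_{\mathcal A}\prod_i\frac{f_P(d_i)}{f_0(d_i)}\,d\nu,\qquad\nu=\sum_K\frac1{K!}\sum_{n_1+\dots+n_K=n}\prod_j\frac{\alpha e}{\sqrt{n_j}}H(d\theta_j).$$
Rescaling $\sigma^2$ and $\Omega$ gives $\int e^{(1-\lambda)\psi}dH\le\lambda^{-C}$. Bound the indicator of $\sum_jn_j=n$ by $e^{t(n-\sum_jn_j)}$ with $t=n^{-2/3}$. For small $\eta_0$,
$$\log\int e^{(1-\lambda)\Psi}d\nu\le tn+C\lambda^{-C}\sum_{r\ge1}\frac{e^{-tr}}{\sqrt r}\le C\lambda^{-C}n^{1/3}\le\Delta_n.\tag{A.3}$$
It follows that $\mathbb E_0\,m_n(\Psi>5M_n)\le e^{-4M_n}$. By Markov's inequality, $m_n(\Psi>5M_n)\le e^{-3M_n}$ with probability tending to one.

On $\{\Psi\le5M_n\}$, use $\prod_if_P(d_i)\le2\prod_i\bar f_P(d_i)$ together with (A.2) and (A.3). This gives
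$$m_n(J>J_*+T,\ \Psi\le5M_n)\le\exp\{-(1-\lambda)(J_*+T)+C\Delta_n\},$$
which proves (b). For the last assertion, apply (a) to a mixture within one of the infimum $J_*$. ∎

## Appendix B. Auxiliary Lemmas

The inequality $e^{-t}-1+t\le C(1+B)(e^{-t/2}-1)^2$ for $t\le B$, and the domination of $d_H^2$ by the Kullback–Leibler divergence, give
$$L(Q)\le C\log n\;d_H^2(f_0,f_Q),\qquad d_H^2(f_0,f_Q)\le2L(Q)+4n^{-A_0}.\tag{B.1}$$
For densities $f,g$, write $f-g=2\sqrt g(\sqrt f-\sqrt g)+(\sqrt f-\sqrt g)^2$. Then, for any set $S$ and bounded $\varphi$,
$$\int_Sf\le2\int_Sg+2d_H^2,\qquad\Big|\int(f-g)\varphi\Big|\le2d_H\Big(\int g\varphi^2\Big)^{1/2}+\|\varphi\|_\infty d_H^2.\tag{B.2}$$

Call an atom *tame* if $\|\Sigma_j\|\le\log^2n$. Let $\tilde P$ be $P$ with every other covariance replaced by $\Sigma_0(0)$.

Suppose that under both $f$ and $g$, $y$ is a mixture of centered normals with covariance norms $O(\log^2n)$. If $|\varphi(x,y)|\preccurlyeq(1+|y|)^4$, truncation at $|y|=\log^2n$ gives
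$$\Big|\int(f-g)\varphi\Big|\preccurlyeq\min\Big\{\|f-g\|_1,\ d_H\Big(\int g\varphi^2\Big)^{1/2}+d_H^2\Big\}+n^{-10}.\tag{B.3}$$

**Lemma B.1.** *Suppose Assumption 2.1 holds and $d_H(f_0,f_P)\preccurlyeq\epsilon$, where $n^{-1}\le\epsilon\le1$. Then the atoms that are not tame have total weight $\preccurlyeq\epsilon^2$, and*
$$d_H(f_0,f_{\tilde P})\preccurlyeq\epsilon,\qquad\mathbb E_{\tilde P}\|\Sigma_Z-\Sigma_0(X)\|^2\preccurlyeq\epsilon.$$

*Proof.* An atom that is not tame gives probability at least $0.3$ to $\{|y|>\log n\}$. The first two claims follow from (B.2).

For a fixed vector $v$, put $s(x)=v^T\Sigma_0(x)v$ and
$$\varphi=(v^Ty)^4/3-2s(x)(v^Ty)^2+s(x)^2.$$
Its mean under $N_q(0,\Sigma)$ is $[v^T\{\Sigma-\Sigma_0(x)\}v]^2$. Apply (B.3), and sum over the coordinate vectors and their pairwise sums. ∎

**Lemma B.2.** *There is an absolute constant $C_1$ such that the following holds for small $\delta$. Consider a mixture of at most two univariate normals, with means in $[-1/\delta,1/\delta]$ and variances in $[\delta,4]$. Suppose its first six moments are within $\delta^{C_1}$ of those of $\frac12N(-\delta,1)+\frac12N(\delta,1)$. Then it has two components, whose weights, means and variances are within $\delta^3$ of $\frac12$, $\pm\delta$ and $1$.*

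*Proof.* A nonzero linear combination of four univariate normal densities has at most six sign changes (Kalai et al., 2010). Integrating it against a polynomial with the same signs shows that six moments determine a two-component mixture density. The density in turn determines the mixing measure.

Now minimize the largest moment discrepancy over the compact set of allowed parameters at distance at least $\delta^3$ from both labelings of the target. The minimum is a positive semialgebraic function of $\delta$. Such a function exceeds a fixed power of $\delta$ near zero (Bochnak et al., 1998, §2.6). ∎

## Appendix C. Proofs of Theorem 3.1 and Corollary 3.1

Take $\kappa\le1/4$ and put $\epsilon=h\delta^{3/2}$. Then $n\epsilon^2=h^{-2}$ and $n^{-1/2}=h^2\delta^{3/2}$. In group $l$ we have $x=\xi_l+hU$, where $U\sim\frac12N(-\delta,1)+\frac12N(\delta,1)$. Condition (3.1) holds with
$$R_n=\Big\{\min_l|x-\xi_l|\le Ch\sqrt{\log n},\ |y|^2\le C\log n\Big\}.$$
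Write $\Sigma^l=\Sigma_0(\xi_l)$, $\dot\Sigma^l=\Sigma_0'(\xi_l)$ and $c_l=b_2+(\xi_l-\mu_0)^2/(2\sigma_0^2)$.

**Step 1: the energy budget.** Let $Q_n$ have covariate distribution $F_{X,n}$, and give the component centered at $\xi_l\pm\delta h$ the covariance $\Sigma^l\pm(h/\delta)\dot\Sigma^l$. Given group $l$ and $U=u$, its mean covariance is
$$\Sigma^l+(h/\delta)\tanh(\delta u)\dot\Sigma^l=\Sigma_0(\xi_l+hu)+O(h\delta^2|u|^3+h^2u^2).$$
By Taylor expansion, the conditional mixture is within $O(h^2/\delta^2)$ in Hellinger distance of the normal with that covariance. Thus $d_H(f_0,f_{Q_n})\le Ch\delta^2$, and $nL(Q_n)=o(h^{-2})$ by (B.1).

Apply Proposition 3.1 with $M_n=Ch^{-2}$. With high posterior probability,
$$\Psi(P)\le\Big\{2\sum_lc_l+o(1)\Big\}h^{-2},\qquad d_H(f_0,f_P)\le C\epsilon.\tag{C.1}$$

**Step 2: each group has two main clusters.** Let $S=\{\min_l|x-\xi_l|>2h\sqrt{\log(1/\epsilon)}\}$. Then $\mathbb P_0(S)\le C\epsilon^2$, so $\mathbb P_P(S)\le C\epsilon^2$ by (B.2).

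Fix $R>1$. An atom with $\sigma\ge Rh$ gives $S$ probability at least $\epsilon^{2/R^2+o(1)}$. Indeed, this probability tends to one if $\sigma\ge\sqrt h$. Otherwise at most one group receives nonnegligible mass, and the normal tail estimate applies. Hence
$$\sum_{j:\,\sigma_j\ge Rh}\pi_j\le\epsilon^{2(1-R^{-2})-o(1)}.\tag{C.2}$$

Choose $R\in(1,2)$ such that $R^{-2}(2\sum_lc_l+\min_lc_l)>2\sum_lc_l$, and put $c_*=1-R^{-2}$. Call an atom *local to $l$* if $\sigma<Rh$ and $|\mu-\xi_l|\le h\log n$. Any other atom with $\sigma<Rh$ gives $S$ probability at least one half. The nonlocal atoms therefore have total weight at most $h^{c_*}$.

On the $u$ scale, the normalized mixture of the atoms local to $l$ is consequently within $O(h^{c_*})$ in $L_1$ of the law of $U$. Its component means are at most $\log n$ in size, and its variances lie in $[c,4]$ by (C.1). So its first six moments are within $h^{c_*/2}$ of those of $U$.

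Take $\kappa<c_*/(2C_1)$. By Lemma B.2, each group has at least two local atoms. Each has energy at least $\{c_l-o(1)\}/(Rh)^2$, so (C.1) and the choice of $R$ allow exactly two. Call these the *main atoms*, and index those of group $l$ by $\pm$. Lemma B.2 determines their relative weights and rescaled covariate parameters to within $\delta^3$.

The main atoms thus have total energy at least $\{2\sum_lc_l-o(1)\}h^{-2}$. By (C.1), $\sigma/h\to\infty$ uniformly over the other atoms. Applying (C.2) with arbitrarily large $R$ shows that the other atoms have total weight at most
$$\epsilon^{2-o(1)}\le h^2\delta^2\le n^{-1/2}.\tag{C.3}$$

**Step 3: the main covariances to first order.** Fix $l$. Let $r_\pm(u)$ be the allocation probabilities between its two main atoms given $u$. By Step 2,
$$\varrho(u):=r_+(u)-r_-(u)=\delta u+O\{\delta^3(1+|u|^3)\}.\tag{C.4}$$
Write $\Sigma_\pm=\Sigma^l+B_0\pm B_1$, and define the covariance residual
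$$\mathcal R(u)=\Sigma_0(\xi_l+hu)-\Sigma^l-B_0-\varrho(u)B_1.$$
Lemma B.1 gives $\Sigma_\pm=\Sigma^l+o(1)$. Apply (B.3) to each entry of $yy^T-\Sigma_0(x)$, multiplied by the sign of the same entry of $\mathcal R$ and restricted to a small fixed neighborhood of $\xi_l$. Using (C.1) and (C.3), we get
$$\mathbb E\|\mathcal R(U)\|\preccurlyeq\epsilon.\tag{C.5}$$
For any matrices $A,B$, we have $\mathbb E\|A+UB\|\ge c(\|A\|+\|B\|)$. Hence (C.4) and (C.5) imply
$$\|B_0\|+\|\delta B_1-h\dot\Sigma^l\|\preccurlyeq\epsilon+\delta^3\|B_1\|,$$
and so
$$\Sigma_\pm=\Sigma^l\pm(h/\delta)\dot\Sigma^l+o(h/\delta).\tag{C.6}$$

**Step 4: the score equations.** We show that, with high posterior probability,
$$\mathbb E\{r_\pm(U)\mathcal R(U)\}=o(h^2).\tag{C.7}$$
Let $\hat\Sigma_\pm$ be the sample second-moment matrices of the two clusters. Put $N_\pm=N_q(\cdot;0,\Sigma_\pm)$ and $g_u=r_+(u)N_++r_-(u)N_-$.

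Adjoin the Dirichlet random measure to the posterior draw. Its mass at $\theta_j$ is conditionally $\mathrm{Beta}(n_j,n+\alpha-n_j)$. With high probability, its $2K_0$ largest atoms are therefore the main atoms, with masses $\pi_j+\tilde O(n^{-1/2})$.

Given the random measure and the data, the allocations are independent, with probabilities proportional to mass times density. Apply Hoeffding's inequality to the count of observations outside these $2K_0$ atoms, and to the sums of $y_iy_i^T-\Sigma_\pm$ within them. By (C.3), the allocation probabilities to all other atoms sum over $i$ to $\tilde O(\sqrt n)$. Allocation to a main atom of another group is exponentially unlikely on $R_n$. Thus
$$\pi_\pm(\hat\Sigma_\pm-\Sigma_\pm)=\frac1n\sum_{i\in\text{group }l}\frac{r_\pm(u_i)N_\pm(y_i)}{g_{u_i}(y_i)}(y_iy_i^T-\Sigma_\pm)+\tilde O(n^{-1/2}).$$
The summands depend on a bounded parameter of fixed dimension. On $R_n$, their sizes and Lipschitz constants are $\preccurlyeq1$. Hoeffding's inequality on a grid replaces the average by its expectation, uniformly in this parameter, with error $\tilde O(n^{-1/2})$.

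Put $N_u=N_q\{\cdot;0,\Sigma_0(\xi_l+hu)\}$ and $t=h/\delta$. Since $\int(yy^T-\Sigma_\pm)N_\pm=0$,
$$\int(yy^T-\Sigma_\pm)\frac{N_\pm}{g_u}N_u=\mathcal R(u)+\int(yy^T-\Sigma_\pm)\Big(\frac{N_\pm}{g_u}-1\Big)(N_u-g_u).$$
Taylor expansion around the mean covariance of $g_u$ gives
$$|N_\pm/g_u-1|\le Ct(1+|y|^2)e^{Ct|y|^2},\qquad|N_u-g_u|\le C(\|\mathcal R(u)\|+t^2)e^{-c|y|^2}.$$
With (C.5), we obtain
$$\pi_\pm(\hat\Sigma_\pm-\Sigma_\pm)=a_l\,\mathbb E\{r_\pm(U)\mathcal R(U)\}+\tilde O(n^{-1/2}+t\epsilon+t^3),\tag{C.8}$$
and the remainder is $o(h^2)$. In particular, $\hat\Sigma_\pm=\Sigma^l+o(1)$.

Now condition on the partition. Consider any cluster with $n_j\ge cn$ whose $\hat\Sigma_j$ lies in a fixed compact set of positive definite matrices. Its likelihood is proportional to
$$\exp[-n_j\mathrm{KL}\{N(0,\hat\Sigma_j),N(0,\Sigma_j)\}].$$
The divergence is at least $c\min(1,\|\Sigma_j-\hat\Sigma_j\|^2)$. The complete graph gives prior mass at least $n^{-C}$ to $\{\|\Sigma_j-\hat\Sigma_j\|\le1/n\}$, where the divergence is $O(n^{-2})$. So $\|\Sigma_j-\hat\Sigma_j\|\le n^{-1/2}\log n$ for all of these boundedly many clusters, with conditional probability tending to one. Then (C.8) yields (C.7).

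**Step 5: the false edges.** Suppose $\Omega_{0,st}$ vanishes near $\xi_l$. Put $\Omega^l=\Omega_0(\xi_l)$ and $\phi(B)=(\Omega^lB\Omega^l)_{st}$. Then
$$\{(\Sigma^l+B)^{-1}\}_{st}=-\phi(B)+\phi(B\Omega^lB)+O(\|B\|^3).\tag{C.9}$$
Applied to the truth, this shows that $v(u)=\phi\{\Sigma_0(\xi_l+hu)-\Sigma^l\}=O(h^2u^2)$.

Taking the sum and the difference in (C.7) gives
$$\phi(B_0)+\phi(B_1)\mathbb E\varrho=\mathbb Ev+o(h^2),\qquad\phi(B_1)\operatorname{Var}\varrho=\operatorname{Cov}(\varrho,v)+o(h^2).$$
By (C.4), $\operatorname{Var}\varrho\sim\delta^2$ and $\operatorname{Cov}(\varrho,v)=O(\delta h^2)$. Thus $\phi(B_0)$ and $\phi(B_1)$ are both $o(h^2/\delta^2)$. Substituting (C.6) into (C.9),
$$\Omega_{\pm,st}=(h/\delta)^2\big[\{\Omega_0'\Sigma_0\Omega_0'\}_{st}(\xi_l)+o(1)\big].$$
If instead $\Omega_{0,st}(\xi_l)\ne0$, then $\Omega_{\pm,st}\ne0$ by (C.6). Both main graphs therefore contain $G_+(\xi_l)$. By (C.3), the main clusters hold a fraction $1-o(1)$ of the sample. This proves Theorem 3.1. ∎

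**Proof of Corollary 3.1.** The statistic $\hat p_n(\mathcal E)$ is a bounded continuous function of the data, being a ratio of finite sums of continuous marginal likelihoods. Hence $F_X\mapsto\mathbb E_0\hat p_n(\mathcal E)$ is weakly continuous, and the sets
$$O_N=\bigcup_{n\ge N}\{F_X:\mathbb E_0\hat p_n(\mathcal E)>1-1/N\}$$
are open.

The laws $\sum_la_l\delta_{\xi_l}$, with $\xi_l$ interior to $I$ and $\mathcal E\subseteq G_+(\xi_l)$, are dense. Each is the weak limit of $F_{X,n}$ conditioned on $I$. This conditioning changes the law of the sample by $o(1)$ in total variation. By Theorem 3.1, every $O_N$ is therefore dense. Baire's theorem applied to $\bigcap_NO_N$ completes the proof. ∎

## Appendix D. Proof of Theorem 3.2

Write $\epsilon=\epsilon_n$ and $\sigma_n=\epsilon^{1/2}$, so that $n\epsilon^2=\sigma_n^{-p-2}=n^{(p+2)/(p+6)}$. Condition (3.1) holds for a ball $R_n$ of radius $C\sqrt{\log n}$.

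**Lemma D.1.** *Under Assumptions 2.1 and 3.1, there is $Q_n$ with $J(Q_n)\preccurlyeq n\epsilon^2$ whose precision matrices are values of $\Omega_0$.*

*Proof.* Draw $\mu$ from $F_X$ with $\sigma_n^2I$ subtracted from each component covariance. Given $\mu$, draw $x\sim N(\mu,\sigma_n^2I)$ and $y\sim N\{0,\Sigma_0(\mu)\}$ independently. Then $x\sim F_X$.

Fix $(x,y)\in R_n$. Given $x$ and the component, $\mu-x$ is normal with mean $\tilde O(\epsilon)$ and covariance at most $\epsilon I$. The first two derivatives in $\mu$ of $\log N_q\{y;0,\Sigma_0(\mu)\}$ are $O(\log n)$. A second-order expansion shows that the joint density is $f_0\{1+\tilde O(\epsilon)\}$ on $R_n$. Both densities have negligible mass outside $R_n$, so their Hellinger distance is $\preccurlyeq\epsilon$.

Restrict $\mu$ to a ball of radius $C\sqrt{\log n}$, and divide the ball into cubes of side $\sigma_n$. The densities from one cube are at most $n^{-A}$ unless $x$ is within $C\sigma_n\sqrt{\log n}$ of it. In that range their exponents are $O(\log n)$ on $R_n$. Step 1 of Appendix A therefore leaves $\preccurlyeq1$ atoms per cube, with negligible error. There are $\preccurlyeq\sigma_n^{-p}$ atoms in all, each of energy $\preccurlyeq\sigma_n^{-2}$. Apply (B.1). ∎

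Take $M_n=n\epsilon^2\log^Cn\ge J(Q_n)$ in Proposition 3.1, and take $\eta$ small. From now on, fix any $P$ with $J(P)\le J_*+T$. Then $d_H(f_0,f_P)\preccurlyeq\epsilon$, so Lemma B.1 applies. With $\epsilon'=\epsilon n^{-\eta/2}$, the definition of $J_*$ gives
$$L(P)-L(Q)\le T/n\preccurlyeq\epsilon'^2\quad\text{whenever }\Psi^-(Q)\le\Psi(P).\tag{D.1}$$

**Lemma D.2.** *Let $g$ be a nonconstant continuously differentiable function on $\mathbb R^p$. There are $c,C>0$ such that, for large $n$ and any numbers $g_j$,*
$$\mathbb P_P\{|g(X)-g_Z|\ge\sigma_n\log^{-C}n\}\ge c.$$

*Proof.* Put $s=\sigma_n\log^{-A}n$. At most $Cs^2M_n$ atoms have $\sigma_j\le s$. For large $A$, the balls of radius $s\log n$ around their centers have total volume $o(1)$. Their union has probability $o(1)$ under $\mathbb P_0$, and hence under $\mathbb P_P$. So these atoms have total weight $o(1)$.

Choose a cube on which one partial derivative of $g$ is bounded away from zero. Its $\mathbb P_P$-probability is bounded below. For an atom with $\sigma_j>s$, integrate in that coordinate. The probability that $X$ lies in the cube and $|g(X)-g_j|<s/\log n$ is $O(1/\log n)$. ∎

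Rescale $k$ so that $k^Tm=1$. Put $w=m^Ty$, $u=(I-km^T)y$ and $\tau=\sum_{s\in V_1}m_sk_s$. For a covariance $\Sigma$, let $e_\Sigma=\Sigma m-k$. Let $\beta_\Sigma$ and $\tau_\Sigma$ be the coefficient and residual variance in the regression of $y^{(1)}$ on $y_o$. Computing $\operatorname{Cov}_\Sigma(y^{(1)}-\beta_\Sigma y_o,w)$ in two ways gives
$$\gamma(\Sigma)=\tau-\tau_\Sigma+\sum_{s\in V_1}m_se_{\Sigma,s}-\beta_\Sigma e_{\Sigma,o}.\tag{D.2}$$
At $\Sigma_0(x)$, both $e_\Sigma$ and $\gamma$ vanish, so $\tau_{\Sigma_0(x)}=\tau$.

Below, $\mathbb E$ means $\mathbb E_{\tilde P}$, and a subscript $Z$ means evaluation at $\Sigma_Z$. Note that $\Gamma(P)=\mathbb E\gamma(\Sigma_Z)$. Define
$$\Xi=\mathbb E\big[\Sigma_{Z,oo}\{\beta_Z-\beta(X)\}^2\big].$$
The integrand is at most $\operatorname{Var}_{\Sigma_Z}\{y^{(1)}-\beta(X)y_o\}\preccurlyeq1$. It is $O(\|\Sigma_Z-\Sigma_0(X)\|^2)$ when that norm is small. Lemma B.1 therefore gives $\Xi\preccurlyeq\epsilon$. It also shows that $\Sigma_{Z,oo}\ge c$ with probability tending to one. Applying Lemma D.2 to $g=\beta$, we conclude that
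$$\epsilon\preccurlyeq\Xi\preccurlyeq\epsilon.\tag{D.3}$$
We show that $\Gamma(P)$ equals $\Xi$ up to a polynomially smaller error.

**Step 1: the constant direction is fitted more accurately.** Under the truth, $w$ is standard normal and independent of $(x,u)$. Define $P'$ by keeping the law of $(x,u)$ in each atom and making $w$ an independent standard normal.

The quadratic form in the marginal density of $u$ is the minimum over $w$ of the joint form. Hence $\Omega_j'\preceq\Omega_j+mm^T$, and $\Psi^-(P')\le\Psi(P)$. By the chain rule and (D.1),
$$\int f_0(x,u)\,\mathrm{KL}\{N(0,1),\bar f_P(\cdot\mid x,u)\}=L(P)-L(P')\preccurlyeq\epsilon'^2.$$
Apply Pinsker's inequality. To change the weight from $f_0(x,u)$ to $\bar f_P(x,u)$, use $f\le2g+2(\sqrt f-\sqrt g)^2$. This gives $\|\bar f_P-\bar f_{P'}\|_1\preccurlyeq\epsilon'+\epsilon^2\preccurlyeq\epsilon'$. By Lemma B.1, the same bound holds for $\|f_{\tilde P}-f_{(\tilde P)'}\|_1$.

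Under every atom of $(\tilde P)'$, the functions
$$yw-k,\qquad w^4/3-2w^2+1,\qquad u_s^2(w^2-1)$$
have mean zero. Under $N(0,\Sigma)$ their respective means are
$$e_\Sigma,\qquad(m^Te_\Sigma)^2,\qquad\operatorname{Var}_\Sigma(u_s)\,m^Te_\Sigma+2\{(I-km^T)e_\Sigma\}_s^2.$$
By (B.3), the first two give, for bounded functions $b$,
$$|\mathbb E\{b(X)e_Z\}|\preccurlyeq\epsilon',\qquad\mathbb E(m^Te_Z)^2\preccurlyeq\epsilon'.\tag{D.4}$$
In the third, replace $\operatorname{Var}_{\Sigma_Z}(u_s)$ by $\operatorname{Var}_{\Sigma_0(X)}(u_s)$. By Cauchy–Schwarz and Lemma B.1, this changes the expectation by $\tilde O(\sqrt{\epsilon\epsilon'})$. Using (D.4) again, we obtain
$$\mathbb E|e_Z|^2\preccurlyeq\epsilon n^{-\eta/4}.\tag{D.5}$$

**Step 2: the residual variance.** Let $\varphi(x,y)=\{y^{(1)}-\beta(x)y_o\}^2-\tau$, so that $\mathbb E_0\varphi=0$.

For a tame atom, let $b_j$ be $\beta_{\Sigma_j}$ clipped to $[-\sup|\beta|,\sup|\beta|]$. Then $|b_j-\beta(x)|\le C\|\Sigma_j-\Sigma_0(x)\|$. Define $v_j$ by $v_j^Ty=y^{(1)}-b_jy_o$, and put $\varphi_j(y)=(v_j^Ty)^2-v_j^T\Sigma_jv_j$. For the other atoms put $\varphi_j=0$.

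For $t=\pm\epsilon'$, let $P_t$ replace each tame $\Omega_j$ by $\Omega_j-2tv_jv_j^T$, which is positive definite. Then $\Psi^-(P_t)\le\Psi(P)$. On $R_n$,
$$\bar f_{P_t}/\bar f_P=1+tW+\tilde O(t^2),\qquad W=(1-n^{-A_0})\sum_j\pi_jf_{\theta_j}\varphi_j\big/\bar f_P,$$
and $|W|\preccurlyeq1$. Using (A.1) and (D.1) with both signs of $t$ gives $|\int_{R_n}f_0W|\preccurlyeq\epsilon'$.

Also $\int\bar f_PW=0$ and $\mathbb P_P(R_n^c)\preccurlyeq\epsilon^2$. Truncating the tame atoms as in (B.3) gives $|\int_{R_n}\bar f_PW|\preccurlyeq\epsilon^2$.

For tame atoms, $|\varphi-\varphi_j|\preccurlyeq\|\Sigma_j-\Sigma_0(x)\|$ on $R_n$. Jensen's inequality and Lemma B.1 imply $\int_{R_n}\bar f_P(\varphi-W)^2\preccurlyeq\epsilon$. By (B.2),
$$\Big|\int_{R_n}(\bar f_P-f_0)(\varphi-W)\Big|\preccurlyeq\epsilon^{3/2}\le\epsilon'.$$
These three bounds show that $|\int_{R_n}(\bar f_P-f_0)\varphi|\preccurlyeq\epsilon'$. Replacing $\bar f_P$ by $f_{\tilde P}$ and restoring $R_n^c$ costs $\tilde O(\epsilon^2)$, so $|\mathbb E\varphi|\preccurlyeq\epsilon'$. Since $\mathbb E\varphi=\mathbb E\tau_Z+\Xi-\tau$,
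$$\mathbb E(\tau-\tau_Z)=\Xi+\tilde O(\epsilon').\tag{D.6}$$

**Step 3: the remaining cross term.** By (D.2), (D.4) and (D.6),
$$\Gamma(P)=\Xi-\mathbb E[\{\beta_Z-\beta(X)\}e_{Z,o}]+\tilde O(\epsilon').$$
Put $\varsigma=n^{-\eta/8}$. By (D.3) and (D.5), the part of the cross term on $\{\Sigma_{Z,oo}\ge\varsigma\}$ is at most
$$\varsigma^{-1/2}(\Xi\,\mathbb E|e_Z|^2)^{1/2}\preccurlyeq\epsilon n^{-\eta/16}.$$

Because $k_o=0$, we have $|e_{\Sigma,o}|=|\operatorname{Cov}_\Sigma(y_o,w)|\preccurlyeq\Sigma_{oo}^{1/2}$ for tame $\Sigma$. The integrand of the cross term is therefore always $\tilde O(1)$. It remains to bound the probability of $\{\Sigma_{Z,oo}<\varsigma\}$.

Let $\chi(v)=(1+v/\varsigma)^{-1/2}$ and $v_0=\Sigma_{0,oo}(x)$, and consider
$$\varphi_*(x,y)=e^{-y_o^2/(2\varsigma)}-\chi(v_0)-\chi'(v_0)(y_o^2-v_0).$$
When $y_o\sim N(0,v)$, its mean is $\chi(v)-\chi(v_0)-\chi'(v_0)(v-v_0)$. This is nonnegative by convexity, and at least one half for $v\le\varsigma$ and large $n$. Moreover $\mathbb E_0\varphi_*=0$ and $\mathbb E_0\varphi_*^2\le C\varsigma^{1/2}$. Thus (B.3) gives $\mathbb P_{\tilde P}(\Sigma_{Z,oo}<\varsigma)\preccurlyeq\epsilon\varsigma^{1/4}$. We conclude that
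$$\Gamma(P)=\Xi+\tilde O(\epsilon n^{-\eta/32}).$$

**Step 4: conclusion.** By (D.3), every $P$ with $J(P)\le J_*+T$ satisfies $\epsilon\preccurlyeq\Gamma(P)\preccurlyeq\epsilon$. Proposition 3.1 gives (a).

The normalizing constant of the partition prior given the covariates is common to both models, so $\mathrm{BF}_{10}$ is the ratio of their values of $m_n$. Under $\varpi_0$, every draw has $\Gamma(P)=0$, and hence $J(P)>J_*+T$. Proposition 3.1(b) gives $m_n\le e^{-J_*-3T/4}$. Under $\varpi_1$, Proposition 3.1(a) gives $m_n\ge e^{-J_*-1-T/4}$. Thus $\log\mathrm{BF}_{10}\ge T/2-1$, and $\eta$ is arbitrarily small.

For the upper bound, $\mathbb E_0m_n\le1$, so $m_n\le n$ under $\varpi_1$ with probability tending to one. If $\varpi_0$ charges a graph containing every $G_0(x)$, then Lemma D.1 and Proposition 3.1(a) give $m_n\ge e^{-2M_n}$ under $\varpi_0$. ∎

## Appendix E. Proof of Theorem 3.3

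Lemmas D.1 and D.2 do not use Assumption 3.2. The upper rate follows from Lemma D.1, Proposition 3.1 and Lemma B.1. For the lower rate, apply Lemma D.2 to a nonconstant entry of $\Sigma_0$.

If $\|\Omega_j-\Omega_0(x)\|>\zeta_n$, then $\|\Sigma_j-\Sigma_0(x)\|\ge c\zeta_n$. By Markov's inequality, with high posterior probability,
$$\int\sum_j\pi_j(x)1\{\|\Omega_j-\Omega_0(x)\|>\zeta_n\}\,dF_X(x)\preccurlyeq\epsilon_n/\zeta_n^2+\|f_P-f_0\|_1,$$
and the right side is polynomially small. When $\|\Omega_j-\Omega_0(x)\|\le\zeta_n$, the thresholded indicator is correct unless $0<|\Omega_{0,st}(x)|\le2\zeta_n$. The $F_X$-probability of that set tends to zero. Taking posterior expectations of these bounded quantities completes the proof. ∎
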